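\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathcal M}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\jp}{\langle p\rangle}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sO}{\mathsf O}

\title{Fourth Order Molecular Sampling at Every Friction\\ with One Force Evaluation per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leimkuhler and Matthews showed by a formal expansion that the BAOAB discretization of Langevin dynamics, with stepsize $\delta$ and friction $\gamma$, has configurational error $O(\delta^2/\gamma+\delta^4)$. Its fourth order accuracy is thus a high friction effect. In this article we remove the second order term. We alter two coefficients of the scheme, and displace and weight each sample using the force already computed. The method still takes one force evaluation and one Gaussian vector per step, and stores no past forces. We prove that its configurational error is $O(\delta^4)$ in total variation, uniformly for $\gamma_0\le\gamma\le\infty$, where $\gamma_0>0$ is arbitrary. With one explicit curvature term, the theorem holds on every closed Riemannian manifold and covers holonomic constraints implemented by RATTLE. A lifting extends it to hard walls, including domains with corners.
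\end{abstract}

\noindent{\bf keywords:} molecular dynamics; Langevin dynamics; invariant measure; superconvergence; constraints; relative entropy.

\section{Introduction}

Consider a molecular system with potential energy $U(x)$ and mass matrix $M$, held at inverse temperature $\beta$. Its structural properties are averages over the distribution $\pi({\rm d}x)\propto e^{-\beta U(x)}{\rm d}x$. They are commonly computed from a numerical trajectory of Langevin dynamics,
\[
{\rm d}x=M^{-1}p\,{\rm d}t,\qquad
{\rm d}p=(F(x)-\gamma p)\,{\rm d}t+\sqrt{2\gamma/\beta}\,M^{1/2}{\rm d}B,\qquad F=-\nabla U,
\]
where $B$ is a Brownian motion. The force dominates the cost, so one asks how small the bias can be made when $F$ is evaluated once per step.

Leimkuhler and Matthews \cite{LM13} found that the configurational error of the BAOAB splitting is $O(\delta^2/\gamma)+O(\delta^4)$. At $\gamma=\infty$ this gives a Brownian dynamics method of second order in $h=\delta^2/2$. At any fixed friction, however, BAOAB reverts to second order in $\delta$ once $\delta$ is small.

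Our main observation is that this loss can be avoided. Put $c=e^{-\gamma\delta}$ and $\tau=\tanh(\gamma\delta/2)$, let the $R_n$ be independent standard normal vectors, and iterate
\begin{equation}\label{flat}
\begin{aligned}
x_n&=y_n+\tfrac{\delta}{2}M^{-1}p_n,\qquad F_n=F(x_n),\\
\hat p_n&=p_n+\bigl(1+\tfrac{\tau^2}{3}\bigr)\delta F_n,\\
y_{n+1}&=x_n+\tfrac{\delta}{2}M^{-1}\hat p_n-\tfrac{\tau}{6}\delta^2M^{-1}F_n,\\
p_{n+1}&=c\,\hat p_n+\sqrt{(1-c^2)/\beta}\,M^{1/2}R_{n+1}.
\end{aligned}
\end{equation}
Without the two terms containing $\tau$, the $x_n$ are the BAOAB positions. Averages are taken over the points $\bar x_n$ with weights $\omega_n$, where
\begin{equation}\label{flatout}
\bar x_n=x_n+\tfrac{1-\tau}{12}\delta^2M^{-1}F_n,\qquad
\omega_n=\exp\bigl(\tfrac{1-\tau}{24}\beta\delta^2F_n^TM^{-1}F_n\bigr).
\end{equation}
We prove that the distribution sampled in this way is within $C\delta^4$ of $\pi$ in total variation, with one constant for all $\gamma\in[\gamma_0,\infty]$. The bound therefore applies to histograms as well as to smooth observables. We work on an arbitrary closed manifold, of which the periodic box of \cite{LM13} is the flat case.

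The expansions of \cite{LM13} were made rigorous on the torus by Leimkuhler, Matthews and Stoltz \cite{LMS16}. At fixed friction they remove the $\delta^2$ term by estimating a time-integrated correlation function, as an alternative to extrapolation between runs. The Brownian limit was analysed in \cite{LMT14} and identified as a postprocessed integrator in \cite{Vi15}. The fourth order Langevin methods of \cite{FC00,AVZ15} use several force evaluations or derivatives of the force. Bias can also be removed by rejection steps \cite{LRS10,CCRZ26}, which we do not consider.

For holonomic constraints, the geodesic version of BAOAB \cite{LM16} is a second order splitting. For overdamped dynamics on manifolds, Laurent and Vilmart \cite{LV22} gave a multistage method of order two in $h$. Busnot Laurent and Mac\'e \cite{BM26} have recently developed postprocessed methods modelled on the Brownian limit of BAOAB. For walls, Leimkuhler, Sharma and Tretyakov \cite{LST} obtain order two in $\delta$ with one force evaluation, for smooth boundaries and under regularity assumptions on the Kolmogorov equation. We know of no published method of this type and cost that is fourth order uniformly in the friction, with or without constraints.

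Several of our ingredients have precedents. At $\tau=0$, Eq.~\ref{flatout} combines the squared-force correction of Takahashi and Imada \cite{TI84} with the processing of Verlet-type methods \cite{LSS97}. Treating such corrections as weights is familiar from path integrals \cite{JJV01} and from modified Hamiltonians \cite{Da10}. What we add to the method are the friction-dependent coefficients that make this correction compatible with the thermostat, and the curvature term. In the proof, the function $W$ is a form of the shadow work of \cite{SCC13}, and comparison with an explicit approximate state follows Yau's relative entropy method \cite{Ya91}. Positions are controlled through momenta as in \cite{DMS15}, using a Poisson equation as in \cite{MST10}.

Section 2 defines the method and states the theorem. Section 3 constructs an approximate invariant measure, and Section 4 shows that the true one is close to it. Section 5 treats infinite friction, and Section 6 the harmonic oscillator and hard walls. The Appendix gives the implementation for constraints.

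\section{Background}

Let $\M$ be a smooth compact connected Riemannian manifold of dimension $d$ without boundary, and let $U\in C^\infty(\M)$. We absorb the masses into the metric, rescale so that $\beta=1$, and regard momenta as tangent vectors. The target is $\pi\propto e^{-U}{\rm vol}$. Set
\[
F=-\nabla U,\qquad q=|F|^2,\qquad \Lambda=q-\Delta U=e^{U}\dv(e^{-U}F),
\]
and note that $\nabla q=-2(\nabla^2U)F$.

Let $m$ be the measure on $T\M$ given by the volume on $\M$ and the standard Gaussian on each tangent space. Write $\Pi f(x)$ for the Gaussian average of $f(x,\cdot)$, and $\rho\propto e^{-U}m$ for the Gibbs probability measure. The geodesic flow preserves $m$; we call its generator $\mathcal A$. The total variation norm is $\|\sigma\|=\sup_{|g|\le1}|\sigma(g)|$.

We use the following standard facts.
\begin{itemize}
\item Let $\mathcal L=\Delta+F\cdot\nabla$. For smooth $g$, the equation $\mathcal L\phi=g-\pi(g)$ has a unique smooth solution with $\pi(\phi)=0$. It satisfies $\|\phi\|_{H^2}\le C\|g\|_{L^2}$ and the Schauder estimates $\|\phi\|_{C^{j+2,1/2}}\le C_j\|g\|_{C^{j,1/2}}$.
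\item Relative entropy $\KL$ is jointly convex and weakly lower semicontinuous, and obeys the chain rule. It dominates the squared Hellinger distance, so by the Cauchy--Schwarz inequality
\begin{equation}\label{hell}
|\mu_1(f)-\mu_2(f)|\le\KL(\mu_1|\mu_2)^{1/2}\bigl(\mu_1(f^2)^{1/2}+\mu_2(f^2)^{1/2}\bigr).
\end{equation}
\item The Markov kernel $p_i\mapsto r_ip_i+(1-r_i^2)^{1/2}R_i$, with $0\le r_i\le1$, multiplies entropy relative to the standard Gaussian by at most $\max_ir_i^2$. This is a consequence of the logarithmic Sobolev inequality \cite{Gr75}.
\end{itemize}

\subsection{Timestepping methods}

All coefficients are functions of $\tau\in[0,1]$:
\[
c=\frac{1-\tau}{1+\tau},\qquad \alpha=\frac\tau6,\qquad b=1+2\tau\alpha,\qquad k=\frac{\tau^2}{18},\qquad \kappa=\frac{1-\tau}{12}.
\]
Let $\sA$ be the geodesic flow over time $\delta/2$. Let $\sO$ be the random update $p\mapsto cp+\sqrt{1-c^2}\,R$, with $R$ standard normal in $T_x\M$. The kick is
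\begin{equation}\label{kick}
\sB(x,p)=\Bigl(\exp_x(-\alpha\delta^2F),\ T\bigl[p+b\delta F+k\delta^3K\bigr]\Bigr),
\end{equation}
where $F=F(x)$ and $T$ is parallel transport along the displacement. For $K$ we allow either $\Ric F$ or $\operatorname{Rm}(F,p)p$. The sign of the curvature tensor is such that the latter equals $|p|^2F-(F\cdot p)p$ on the unit sphere. Both choices vanish in flat space, and both satisfy
\begin{equation}\label{K}
K\cdot p-\dv_pK=\Ric F\cdot p.
\end{equation}

A step consists of $\Psi=\sA\circ\sB\circ\sA$ followed by $\sO$. Its transition operator is $Pf=(\sO f)\circ\Psi$, where $\sO$ also denotes the Markov operator of the update. At the point $x$ where the force is evaluated we record
\[
\bar x=\exp_x(\kappa\delta^2F),\qquad \omega=\exp(\kappa\delta^2q/2).
\]
On a flat torus this is Eqs.~\ref{flat} and \ref{flatout}.

Geodesics must usually be approximated. Call a map $(x,p)\mapsto(x',p')$, depending on $\delta$ and $\tau$, \emph{regular} if it has the following form in the variables $\xi=\delta p$, $\xi'=\delta p'$. The pair $(x',\xi')$ is a smooth function of $(\delta^2,\tau,x,\xi)$ for $(\delta^2,\xi)$ near zero, and in local coordinates
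\[
x'=x+O(\delta^2+|\xi|),\qquad \xi'=\xi+O(\delta^2+|\xi|^2).
\]
The maps $\sA$ and $\sB$ are regular. An \emph{admissible implementation} may replace them by regular maps that differ from them by $O(\delta^5)$ at each fixed $(\tau,x,p)$. It may also replace $\bar x$ by a smooth function of $(\delta^2,\tau,x)$ that differs from it by $O(\delta^4)$.

Such maps need not be defined for huge momenta. Therefore, outside
\[
G=\{|p|\le\delta^{-1/2}\}
\]
we take $\Psi$ to be the identity, and record the current position with weight $1$. For the exact maps with $K=\Ric F$, and in particular for Eq.~\ref{flat}, the method is also admissible without this safeguard.

\begin{theorem}\label{main}
Fix $\gamma_0>0$ and an admissible implementation. There are $C,\delta_0>0$ such that the following holds for all $0<\delta\le\delta_0$ and $\gamma\in[\gamma_0,\infty]$, with $\tau=\tanh(\gamma\delta/2)$.

The chain has a unique invariant probability measure. There is a probability measure $\pi_{\delta,\gamma}$ on $\M$ such that, for every bounded measurable $g$ and $m$-almost every initial state,
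\[
\frac{\sum_{n<N}\omega_ng(\bar x_n)}{\sum_{n<N}\omega_n}\longrightarrow\pi_{\delta,\gamma}(g)\quad\text{almost surely},
\]
and
\[
\|\pi_{\delta,\gamma}-\pi\|\le C\delta^4.
\]
\end{theorem}

If unweighted output is wanted, one may hold the chain at each sample with probability $1-1/\omega_n$. The sample then appears $\omega_n$ times on average, at no additional force evaluation.

\subsection{Expansions in the stepsize}

Put $\jp=(1+|p|^2)^{1/2}$. Constants never depend on $\delta$ or $\tau$, and $\delta$ is always small. For functions on $T\M$, the symbol $O(\delta^n)$ means a bound $C\delta^n\jp^C$.

Let $\mathcal P$ be the space of polynomials in $p$ with coefficients smooth in $(\tau,x)\in[0,1]\times\M$. A function \emph{has an expansion} if, for every $n$, it equals $\sum_{j<n}\delta^jf_j+O(\delta^n)$ with $f_j\in\mathcal P$. The expansion is \emph{even} if $f_j(x,-p)=(-1)^jf_j(x,p)$. A function of polynomial growth supported in $\{|p|\ge\delta^{-1/2}/2\}$ is $O(\delta^n)$ for every $n$. Hence the safeguard does not affect expansions.

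By Taylor's theorem, every smooth function of $(\delta^2,\tau,x,\xi)$ has an even expansion on $G$. An example is the logarithmic Jacobian of a regular map $\Phi$ with respect to Liouville measure. If $f\in\mathcal P$ is homogeneous of degree $j$, then $f\circ\Phi=\delta^{-j}f(x',\xi')$ likewise has an expansion, which is even when $j$ is even. Its remainder after $n$ terms is at most $C\delta^n\jp^{n+j}$.

Compositions of regular maps are regular. By the inverse function theorem and compactness, a regular map is injective for small $|\xi|$ and has a regular inverse. Its image of $G$ therefore lies between $\{|p|\le\delta^{-1/2}/2\}$ and $\{|p|\le2\delta^{-1/2}\}$.

Consequently $\Psi$ is injective on $G$ and on $G^c$, with Jacobian bounded above and below. Moreover, writing $(x',p')=\Psi(x,p)$,
\begin{equation}\label{pbound}
|\langle p'\rangle-\jp|\le C\delta.
\end{equation}
This is clear for the exact maps. An implementation changes $|p'|^2$ on $G$ by at most $C\delta^5\jp^7\le C\delta^2\jp$, so it holds in general.

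An implementation also leaves all the expansions above unchanged through order $\delta^4$. We may thus compute coefficients up to that order with the exact maps.

\section{Expansion of the Invariant Measure}

In this section $\delta$ and $\tau\in[0,1]$ are independent parameters. We follow a trial density through one step and show that it returns to itself, up to a small defect. Let $s\in[-\frac12,\frac12]$ be the time within $\Psi$ in units of $\delta$, with the kick at $s=0$. A dot denotes $\partial_s$, and $[\,\cdot\,]$ denotes the jump at $s=0$. Integrals in $s$ are over the whole interval.

\subsection{The trial density}

Put $a_\pm=\alpha\pm b/2$ and $v_0=-\frac16-\frac{\tau^2}{12}$. For $\pm s>0$ define the scalars
\[
a=a_\pm-s,\qquad v=v_0+2a_\pm s-s^2,\qquad \eta=\tfrac12(v-v_0)-\alpha\mathbf 1_{s>0},\qquad \lambda=-\tfrac12\int_{-1/2}^sv.
\]
Then $\dot v=2a$ and $\dot\eta=a$, and direct substitution gives
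\begin{equation}\label{ends}
a(\pm\tfrac12)=\frac{\tau(1\pm\tau)}6,\qquad v(\pm\tfrac12)=\frac{(1\pm\tau)^2}{12},\qquad \eta(\tfrac12)=\eta(-\tfrac12),\qquad \lambda(\pm\tfrac12)=0.
\end{equation}
The last equality holds because $\int v\,{\rm d}s=v_0+\frac b4-\frac1{12}=0$. This is the purpose of the choice $\alpha=\tau/6$: no third cumulant of the momentum is present when the thermostat acts.

Next define the functions
\[
\chi=\kappa(\Lambda-\tfrac12q),\qquad \ell=\chi-\eta\Lambda.
\]
Let $w(s)$ be the unique vector field satisfying
\begin{gather}
\dot w=-\nabla(\ell-v\Lambda)-\tfrac12(v+a^2)\nabla q+v\Ric F\qquad(s\ne0),\label{wode}\\
[w]=k\Ric F+\tfrac12\alpha a_+\nabla q,\qquad \int w\,{\rm d}s=\tfrac14\alpha^2\nabla q.\label{wcond}
\end{gather}
We also need the Hermite polynomials
\[
h_2=\nabla^2U[p,p]-\Delta U,\qquad h_3=\nabla^3U[p,p,p]-(3\nabla\Delta U-2\Ric F)\cdot p.
\]
The Ricci identity $\dv\nabla^2U=\nabla\Delta U-\Ric F$ gives $\Pi(p\,h_3)=0$. The logarithm of the trial density with respect to $m$ is
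\[
\Theta_s=-U+\delta aF\cdot p+\delta^2\bigl(\ell-\tfrac12a^2q+\tfrac12vh_2\bigr)+\delta^3\bigl((w+\tfrac12av\nabla q)\cdot p+\lambda h_3\bigr).
\]

\begin{lemma}\label{transport}
For $s\ne0$ we have $(\partial_s+\delta\mathcal A)\Theta_s=O(\delta^4)$. If $J_{\sB}$ is the Jacobian of $\sB$ with respect to $m$, then $\Theta_{0+}\circ\sB+\log J_{\sB}=\Theta_{0-}+O(\delta^4)$ for $|p|\le2\delta^{-1/2}$.
\end{lemma}

\begin{proof}
We have $\mathcal A(F\cdot p)=-h_2-\Delta U$ and $\mathcal Ah_2=h_3+2(\nabla\Delta U-\Ric F)\cdot p$. The coefficient of $\delta$ in $(\partial_s+\delta\mathcal A)\Theta_s$ is $(\dot a+1)F\cdot p=0$. The coefficients of $\delta^2$ and $\delta^3$ are
\begin{gather*}
\dot\ell+a\Lambda+(\tfrac12\dot v-a)h_2,\\
(\dot\lambda+\tfrac12v)h_3+\bigl(\dot w+\nabla(\ell-v\Lambda)+\tfrac12(v+a^2)\nabla q-v\Ric F\bigr)\cdot p.
\end{gather*}
Both vanish by the definitions.

For the kick, Eqs.~\ref{kick} and \ref{K} give
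\begin{align*}
U\circ\sB&=U+\alpha\delta^2q+O(\delta^4),\\
(F\cdot p)\circ\sB&=F\cdot p+b\delta q-\tfrac12\alpha\delta^2\nabla q\cdot p+O(\delta^3),\\
h_2\circ\sB&=h_2-b\delta\nabla q\cdot p+O(\delta^2),\\
\log J_{\sB}&=-b\delta F\cdot p+\delta^2(\alpha\Delta U-\tfrac12b^2q)-k\delta^3\Ric F\cdot p+O(\delta^4).
\end{align*}
The functions $v$ and $\lambda$ are continuous, $[a]=b$, and $a_+b-\frac12b^2=\frac12[a^2]$. Hence
\[
\Theta_{0+}\circ\sB+\log J_{\sB}-\Theta_{0-}=\delta^2([\ell]-\alpha\Lambda)+\delta^3\bigl([w]-\tfrac12\alpha a_+\nabla q-k\Ric F\bigr)\cdot p+O(\delta^4),
\]
and both brackets are zero.
\end{proof}

\subsection{Closing the cycle}

\begin{lemma}\label{close}
We have $w(-\frac12)=c\,w(\frac12)$. At $\tau=0$ both sides vanish.
\end{lemma}

\begin{proof}
Since $v=v_0+2\alpha s+b|s|-s^2$ and $v+a^2=v_0+a_\pm^2$, we find
\begin{align*}
\int(1-2\tau s)\,v\,{\rm d}s&=-\tfrac13\tau\alpha=-k,\\
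\int(1-2\tau s)(\eta+v)\,{\rm d}s&=-\tfrac32k-\tfrac12v_0-\alpha(\tfrac12-\tfrac\tau4)=\kappa,\\
\int(1-2\tau s)(v+a^2)\,{\rm d}s&=v_0+\alpha^2+\tfrac14b(b-2\tau\alpha)=\tfrac1{12}+\alpha^2.
\end{align*}
Insert these in Eq.~\ref{wode}, and use $\chi-\kappa\Lambda=-\frac12\kappa q$ and $\frac\kappa2-\frac1{24}=-\frac\alpha4$. The result is
\[
\int(1-2\tau s)\,\dot w\,{\rm d}s=-(\tfrac14\alpha+\tfrac12\alpha^2)\nabla q-k\Ric F.
\]
By Eq.~\ref{wcond}, adding $[w]$ leaves $\frac12\tau\alpha^2\nabla q=2\tau\int w\,{\rm d}s$. Integration by parts now gives $(1-\tau)w(\frac12)=(1+\tau)w(-\frac12)$.

At $\tau=0$ the field $w$ is continuous, $\dot w$ is even in $s$, and $\int w\,{\rm d}s=0$. So $w$ is odd, and its equal end values must be zero.
\end{proof}

We can now define two probability measures $\nu$ and $\nu'$ on $T\M$, for the beginning and the end of $\Psi$. They share the positional marginal
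\[
\bar\nu=Z^{-1}e^{-U+\delta^2\ell(\pm1/2)}\,{\rm vol}.
\]
Given $x$, the momentum is Gaussian with mean $\delta aF+\delta^3w$ and covariance $I+\delta^2v\nabla^2U$, evaluated at $s=-\frac12$ for $\nu$ and at $s=\frac12$ for $\nu'$. Call these conditional laws $\mathcal N_x$ and $\mathcal N'_x$. By Eq.~\ref{ends} and Lemma \ref{close},
\begin{equation}\label{Oexact}
\sO\text{ maps }\nu'\text{ exactly to }\nu.
\end{equation}

The logarithmic densities of $Z\nu$ and $Z\nu'$ with respect to $m$ are smooth functions of $(\delta^2,\tau,x,\xi)$. Expanding the Gaussians and using $\lambda(\pm\frac12)=0$ shows that they equal $\Theta_{-1/2}+O(\delta^4)$ and $\Theta_{1/2}+O(\delta^4)$ respectively.

Let $\nu_s$ be the image of $\mathbf 1_G\nu$ under the part of the exact $\Psi$ up to time $s$. By Lemma \ref{transport}, the logarithmic density of $Z\nu_s$ on the image of $G$ is $\Theta_s+O(\delta^4)$. Both it and $\Theta_s$ are bounded there, so we may expand the exponential and integrate over $p$. We obtain, uniformly in $x$,
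\begin{equation}\label{moments}
\begin{aligned}
Z\,\Pi\Bigl(\frac{{\rm d}\nu_s}{{\rm d}m}\Bigr)&=e^{-U}(1+\delta^2\ell)+O(\delta^4),\\
Z\,\Pi\Bigl(p\,\frac{{\rm d}\nu_s}{{\rm d}m}\Bigr)&=e^{-U}\bigl(\delta aF+\delta^3(a\ell F+w)\bigr)+O(\delta^4).
\end{aligned}
\end{equation}

\subsection{Calculation of the defect}

With $J_\Psi$ the Jacobian of $\Psi$ with respect to $m$, set
\[
W=\log\frac{{\rm d}\nu}{{\rm d}m}-\Bigl(\log\frac{{\rm d}\nu'}{{\rm d}m}\Bigr)\circ\Psi-\log J_\Psi.
\]
Writing $\Psi_\#$ for the image of a measure, this says that
\begin{equation}\label{cov}
\Psi_\#(\mathbf 1_Ee^{-W}\nu)=\mathbf 1_{\Psi(E)}\nu'\qquad\text{for }E=G\text{ and }E=G^c.
\end{equation}
By Section 2.2, $W$ is bounded on $G$, grows polynomially on $G^c$, and has an even expansion $\sum\delta^jW_j$.

\begin{lemma}\label{defect}
We have $W_j=0$ for $j\le3$. Moreover $\Pi W_4=0$, and $W_4=\tau W_*$ for some $W_*\in\mathcal P$.
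\end{lemma}

\begin{proof}
The first claim holds because the logarithmic densities of $\nu_{1/2}$ and $\nu'$ agree to $O(\delta^4)$.

Let $\phi\in C^\infty(\M)$. Since $\nu(\phi)=\nu'(\phi)$, Eq.~\ref{cov} gives
\[
\nu_{1/2}(\phi)-\nu_{-1/2}(\phi)=\delta^4\rho(W_4\phi)+O(\delta^5).
\]
The left side also equals $\delta\int\nu_s(\nabla\phi\cdot p)\,{\rm d}s+\nu_{0-}(\phi\circ\sB-\phi)$. Here
\begin{gather*}
\phi\circ\sB-\phi=-\alpha\delta^2F\cdot\nabla\phi+\tfrac12\alpha^2\delta^4\nabla^2\phi[F,F]+O(\delta^6),\\
\int_\M\nabla^2\phi[F,F]\,e^{-U}=-\int_\M\nabla\phi\cdot(\Lambda F+\tfrac12\nabla q)\,e^{-U}.
\end{gather*}
By Eq.~\ref{moments}, it is therefore $Z^{-1}\int_\M\nabla\phi\cdot Y\,e^{-U}+O(\delta^5)$, where
\[
Y=\delta^2\Bigl(\int a\,{\rm d}s-\alpha\Bigr)F+\delta^4\Bigl(\int a\ell\,{\rm d}s-\alpha\chi-\tfrac12\alpha^2\Lambda\Bigr)F+\delta^4\Bigl(\int w\,{\rm d}s-\tfrac14\alpha^2\nabla q\Bigr).
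\]
Now $\int a\,{\rm d}s=\alpha$ and $\int a\eta\,{\rm d}s=-\frac12[\eta^2]=-\frac12\alpha^2$. Together with Eq.~\ref{wcond}, these give $Y=0$. Hence $\rho(W_4\phi)=0$ for all $\phi$, that is, $\Pi W_4=0$.

Finally let $\tau=0$ and $S(x,p)=(x,-p)$. The exact $\Psi$ is then the Verlet map, which preserves Liouville measure and satisfies $\Psi S\Psi=S$. By Eq.~\ref{ends} and Lemma \ref{close}, $\nu=\nu'$, and this measure is invariant under $S$. Thus $W\circ S\Psi=-W$, which gives $W_4\circ S=-W_4$. As $W_4$ is even, it vanishes at $\tau=0$. Being smooth in $\tau$, it is divisible by $\tau$.
\end{proof}

\subsection{Marginal distribution}

Take $s=0-$ in Eq.~\ref{moments}. Under $\nu$, the point where the force is evaluated has density $Z^{-1}e^{-U}(1+\delta^2\chi)+O(\delta^4)$, apart from the negligible mass of $G^c$. The same holds for any admissible implementation.

Multiplication by $\omega$ turns $\chi$ into $\chi+\frac12\kappa q=\kappa\Lambda$. The diffeomorphism $x\mapsto\bar x$ changes a smooth density $u$ into $u-\kappa\delta^2\dv(uF)+O(\delta^4)$, and it keeps a bounded remainder of the same order. Since $\dv(e^{-U}F)=e^{-U}\Lambda$, the second order term cancels. Thus
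\begin{equation}\label{refmarg}
\sup_{|g|\le1}\Bigl|\frac{\nu(\omega\,g(\bar x))}{\nu(\omega)}-\pi(g)\Bigr|\le C\delta^4.
\end{equation}

\section{Control of the Remainder}

It remains to show that the invariant measure is within $O(\delta^4)$ of $\nu$. From here on $\tau=\tanh(\gamma\delta/2)$ with $\gamma\ge\gamma_0$, so that
\[
\delta\le C\tau,\qquad \tau\le1-c.
\]

\subsection{Ergodicity}

Let $V=\jp^{2j}$ with $j\ge1$. Since $(\Delta_p-p\cdot\nabla_p)V\le-V+C$, we have $\sO V\le cV+C(1-c)$. Then Eq.~\ref{pbound} gives
\[
PV\le cV+C\delta\jp^{2j-1}+C(1-c)\le\tfrac12(1+c)V+C(1-c).
\]
All moments of $\mu_n=\nu P^n$ are therefore bounded uniformly in $n$, $\delta$ and $\gamma$.

Observed just before $\sO$, the chain is Feller, because $\sO$ almost surely avoids the sphere $|p|=\delta^{-1/2}$. The Krylov--Bogolyubov argument thus yields an invariant probability measure $\mu$ for $P$, with the same moment bounds.

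For fixed $x$, the map $\xi\mapsto x'$ defined by $\Psi$ on $G$ has derivative close to the identity, and $x'=x+O(\delta^2)$ at $\xi=0$. It is a diffeomorphism whose image contains the ball of radius $\delta^{1/2}/4$ about $x$. Each application of $\sO$ gives the momentum a positive density. As $\M$ is connected, the chain is $m$-irreducible. Hence $\mu$ is unique and ergodic, and $m\ll\mu$ \cite[Chapter 10]{MT09}.

Birkhoff's theorem gives the convergence asserted in Theorem \ref{main}, with
\begin{equation}\label{pidg}
\pi_{\delta,\gamma}(g)=\mu(\omega\,g(\bar x))/\mu(\omega).
\end{equation}
With the moment bounds, it also gives $N^{-1}\sum_{n<N}\mu_n(f)\to\mu(f)$ for every measurable $f$ of polynomial growth. In particular $\mu\ll m$, since each $\mu_n\ll m$.

\subsection{Entropy balance}

Let $\mu'=\Psi_\#\mu$. The measures $\mu$ and $\mu'$ have the same positional marginal $\bar\mu$. Put
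\[
\sigma=\mu-\nu,\qquad \hat\mu=\bar\mu\otimes\mathcal N_x,\qquad \varepsilon^2=\KL(\mu'\,|\,\bar\mu\otimes\mathcal N'_x).
\]

\begin{lemma}\label{entropy}
We have $\KL(\mu|\hat\mu)\le\varepsilon^2$ and $\tau\varepsilon^2\le\sigma(W)+C\tau^2\delta^8$.
\end{lemma}

\begin{proof}
The covariance of $\mathcal N'_x$ has eigenvalues $\Sigma_i\le2$. In coordinates that standardize $\mathcal N'_x$ and $\mathcal N_x$, the update $\sO$ is the Gaussian kernel of Section 2, with
\[
r_i^2=\frac{c^2\Sigma_i}{c^2\Sigma_i+1-c^2}\le\frac{2c^2}{1+c^2}\le c.
\]
So $\sO$ multiplies the conditional relative entropy by at most $c$. This proves the first claim. With $\mu_n'=\Psi_\#\mu_n$, the chain rule also gives
\[
\KL(\mu_{n+1}|\nu)\le\KL(\mu_n'|\nu')-\tau\KL(\mu'_n\,|\,\bar\mu'_n\otimes\mathcal N'_x).
\]

Next condition $\mu_n$ on $G$ and on $G^c$, apply Eq.~\ref{cov} to each part, and recombine by convexity. With $\theta=\mu_n(G^c)$, this gives
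\[
\KL(\mu'_n|\nu')\le\KL(\mu_n|\nu)+\mu_n(W)-\theta\log\theta-(1-\theta)\log(1-\theta).
\]
The last two terms sum to at most $2\sqrt\theta\le C\delta^{10}$. Since $\KL(\mu_0|\nu)=0$, all these entropies are finite. Add the two inequalities, average over $n<N$, and let $N\to\infty$. Convexity and lower semicontinuity give
\[
\tau\varepsilon^2\le\mu(W)+C\delta^{10}.
\]

Finally, $W\le1-e^{-W}+CW^2$ on $G$, and $\nu(\mathbf 1_G(1-e^{-W}))=O(\delta^{10})$ by Eq.~\ref{cov}. Lemma \ref{defect} gives $W=\tau\,O(\delta^4)$. Hence $\nu(W)\le C\tau^2\delta^8$, and the second claim follows.
\end{proof}

\subsection{From momenta to positions}

The number $\varepsilon$ measures only the error in the momenta. To reach the positions we test stationarity against
\[
\psi=2\tau\phi+(1+\tau)\delta\,\nabla\phi\cdot p,\qquad \sO\psi=2\tau\phi+(1-\tau)\delta\,\nabla\phi\cdot p,
\]
where $\phi\in C^\infty(\M)$. The required Taylor expansions are
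\begin{align*}
\phi\circ\Psi&=\phi+\delta\nabla\phi\cdot p+\tfrac12\delta^2\bigl(\nabla^2\phi[p,p]+(b-2\alpha)F\cdot\nabla\phi\bigr)+\|\phi\|_{C^3}O(\delta^3),\\
(\nabla\phi\cdot p)\circ\Psi&=\nabla\phi\cdot p+\delta\bigl(\nabla^2\phi[p,p]+bF\cdot\nabla\phi\bigr)+\|\phi\|_{C^3}O(\delta^2).
\end{align*}
Put $H_\phi=\nabla^2\phi[p,p]-\Delta\phi$. Because $b-2\tau\alpha=1$, we obtain
\begin{equation}\label{Ppsi}
P\psi-\psi=\delta^2(\mathcal L\phi+H_\phi+E_\phi),\qquad |E_\phi|\le C\delta\|\phi\|_{C^3}\jp^C.
\end{equation}
For fixed $\phi$, possibly depending smoothly on $\tau$, the function $E_\phi$ has an expansion starting at order $\delta$.

\begin{lemma}\label{poisson}
With $C$ independent of $\phi$,
\[
|\sigma(\mathcal L\phi+H_\phi+E_\phi)|\le C\delta^4\bigl(\|\phi\|_{H^2}+\delta\|\phi\|_{C^3}\bigr).
\]
\end{lemma}

\begin{proof}
Normalize $\phi$ so that the bracket equals $1$. As $\mu(P\psi-\psi)=0$, we must show that $\nu(P\psi-\psi)=O(\delta^6)$. By Eqs.~\ref{Oexact} and \ref{cov},
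\[
\nu(P\psi-\psi)=\nu\bigl((\sO\psi)\circ\Psi\bigr)-\nu'(\sO\psi)=\nu\bigl(\mathbf 1_G(1-e^{-W})P\psi\bigr)+O(\delta^6).
\]
The density of $\mathbf 1_G(1-e^{-W})\nu$ with respect to $\rho$ is $\delta^4W_4+\delta^5\tilde W_5+O(\delta^6)$, where $\tilde W_5$ is odd in $p$. By Eq.~\ref{Ppsi}, $\|P\psi-\psi\|_{L^2(\rho)}\le C\delta^2$, so we may replace $P\psi$ by $\psi$.

The remaining terms of order below $\delta^6$ are multiples of $\rho(W_4\phi)$, $\rho(W_4\nabla\phi\cdot p)$ and $\rho(\tilde W_5\phi)$. The first vanishes by Lemma \ref{defect}, and the other two by parity.
\end{proof}

\begin{lemma}\label{eps}
$\varepsilon\le C\delta^4$.
\end{lemma}

\begin{proof}
We show, for $n=0,\dots,4$, that
\begin{equation}\label{boot}
|\sigma(f)|\le C_f(\varepsilon+\delta^n)\qquad\text{for every }f\in\mathcal P.
\end{equation}
The case $n=0$ is the moment bound. Assume Eq.~\ref{boot} for some $n\le3$.

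By Eq.~\ref{hell} and Lemma \ref{entropy}, $\sigma(f)=\sigma(\mathcal N_x(f))+O(\varepsilon)$. The function $\mathcal N_x(f)$ is a polynomial in $\delta$ with coefficients in $\mathcal P$ and constant term $\Pi f$. Hence
\[
\sigma(f)=\sigma(\Pi f)+O(\varepsilon+\delta^{n+1}).
\]
Solve $\mathcal L\phi=\Pi f-\pi(\Pi f)$. Since $\Pi H_\phi=0$, the last display gives $\sigma(H_\phi)=O(\varepsilon+\delta^{n+1})$. The induction hypothesis gives the same bound for $\sigma(E_\phi)$. Lemma \ref{poisson} then gives it for $\sigma(\Pi f)=\sigma(\mathcal L\phi)$, which completes the induction.

Now expand $W$ with remainder $O(\delta^{10})$, and apply Eq.~\ref{boot} with $n=4$ to $W_*,W_5,\dots,W_9$. This gives $|\sigma(W)|\le C\tau\delta^4(\varepsilon+\delta^4)$. The factor $\tau$ cancels in Lemma \ref{entropy}, leaving $\varepsilon^2\le C\delta^4(\varepsilon+\delta^4)$. As $\varepsilon$ is finite, the claim follows.
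\end{proof}

\subsection{Total variation}

Let $D=\|\bar\mu-\bar\nu\|$. By Eq.~\ref{hell} and Lemma \ref{eps},
\begin{equation}\label{weighted}
|\sigma(f)|+|(\hat\mu-\nu)(f)|\le C_j(\delta^4+D)\qquad\text{whenever }|f|\le\jp^j.
\end{equation}
We shall prove that $D\le C\delta^4$, treating length scales below and above $r=L\delta$ separately. The constant $L\ge1$ will be fixed at the end, and dependence on it is shown by a subscript.

\emph{Small scales.} Let $u={\rm d}\bar\mu/{\rm d}\bar\nu$. Both $\|\mu-u\nu\|$ and $\|\mu'-u\nu'\|$ are at most $2\varepsilon$. Since $\Psi$ is injective on $G$, Eq.~\ref{cov} gives
\[
\int_G|u-e^{-W}u\circ\Psi|\,{\rm d}\nu=\bigl\|\Psi_\#(\mathbf 1_Gu\nu)-\mathbf 1_{\Psi(G)}u\nu'\bigr\|\le4\varepsilon+\mu(G^c)\le C\delta^4.
\]
On $G$, the function $W$ is bounded and is $O(\delta^4)$. It follows that $\int_G|u-u\circ\Psi|\,{\rm d}\nu\le C\delta^4$.

By the property of $\xi\mapsto x'$ noted in Section 4.1, each $x'$ within distance $r$ of $x$ is reached from a momentum with $|p|\le3L$. Under $\mathbf 1_G\nu$, the density of such pairs $(x,x')$ is therefore at least $\delta^{-d}/C_L$. Thus
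\begin{equation}\label{modulus}
r^{-d}\iint_{{\rm dist}(x,x')\le r}|u(x)-u(x')|\,\bar\nu({\rm d}x)\bar\nu({\rm d}x')\le C_L\delta^4.
\end{equation}

Fix a smooth function $\vartheta\ge0$ that equals $1$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. Let $j_r(x,x')$ be $\vartheta({\rm dist}(x,x')/r)$, normalized so that $\int j_r(x,x')\,\bar\nu({\rm d}x)=1$ for each $x'$. For measurable $g$ with $|g|\le1$, set $g_r(x)=\int j_r(x,x')g(x')\,\bar\nu({\rm d}x')$. Then $\|g_r\|_{C^i}\le C_ir^{-i}$, and Eq.~\ref{modulus} gives
\begin{equation}\label{small}
|\sigma(g_r-g)|=\Bigl|\iint j_r(x,x')\,g(x')\bigl(u(x)-u(x')\bigr)\,\bar\nu({\rm d}x)\bar\nu({\rm d}x')\Bigr|\le C_L\delta^4.
\end{equation}

\emph{Large scales.} Solve $\mathcal L\phi=g_r-\pi(g_r)$. The elliptic estimates give
\[
\|\phi\|_{H^2}\le C,\qquad \|\phi\|_{C^{2,1/2}}\le Cr^{-1/2},\qquad \|\phi\|_{C^{3,1/2}}\le Cr^{-3/2}.
\]
Interpolating the last two gives $\|\phi\|_{C^3}\le C/r$. So the right side of Lemma \ref{poisson} is at most $C\delta^4$. By Eqs.~\ref{Ppsi} and \ref{weighted},
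\[
|\sigma(E_\phi)|\le CL^{-1}(\delta^4+D).
\]

We also have $\nu(H_\phi^2)\le C$ and $H_\phi^2\le C\delta^{-1}\jp^4$. By Eq.~\ref{weighted}, both $\mu(H_\phi^2)$ and $\hat\mu(H_\phi^2)$ are then at most $C(1+D/\delta)$. Moreover $|\mathcal N_x(H_\phi)|\le C\delta^2\|\phi\|_{C^2}\le C\delta$. Writing $\sigma=(\mu-\hat\mu)+(\hat\mu-\nu)$ and using Eq.~\ref{hell}, we get
\[
|\sigma(H_\phi)|\le C\delta^4(1+D/\delta)^{1/2}+C\delta D\le C\delta^4+C\delta D.
\]

Lemma \ref{poisson} now bounds $\sigma(g_r)=\sigma(\mathcal L\phi)$. Adding Eq.~\ref{small} and taking the supremum over $g$ yields
\[
D\le C_L\delta^4+C(L^{-1}+\delta)D.
\]
Choose $L$ large and then $\delta_0$ small. Then $D\le C\delta^4$, and Eq.~\ref{weighted} gives
\[
\|\mu-\nu\|\le C\delta^4.
\]
Since $1\le\omega\le2$, this estimate together with Eqs.~\ref{refmarg} and \ref{pidg} proves Theorem \ref{main}. \qed

\section{The Limit Method}

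At $\gamma=\infty$ we have $\tau=1$ and $c=\kappa=0$. The momentum is redrawn at each step, all weights equal $1$, and the samples are the points at which the force is evaluated. In flat space,
\[
x_{n+1}=x_n-\tfrac16\delta^2F_n+\tfrac\delta2\bigl(R_n+\tfrac43\delta F_n\bigr)+\tfrac\delta2R_{n+1}
=x_n+hF_n+\sqrt{h/2}\,(R_n+R_{n+1}),
\]
with $h=\delta^2/2$. This is exactly the limit method of \cite{LM13}. Their superconvergence result is thus the flat, infinite friction endpoint of Theorem \ref{main}.

On a curved manifold, the same endpoint is an unweighted Brownian dynamics sampler. It uses one force evaluation per step and has total variation error $O(h^2)$. Other second order samplers for the overdamped problem are given in \cite{LV22,BM26}.

\section{Examples}

\subsection{The harmonic oscillator}

The potential $U=x^2/2$ on the line lies outside the compact setting, but it provides an exact check of the coefficients. Put $z=\delta^2$. Eliminating the momenta from Eq.~\ref{flat} gives
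\[
x_{n+1}=A_1x_n+A_2x_{n-1}+\tfrac\delta2\sqrt{1-c^2}\,(R_n+R_{n+1}),
\]
where $A_1=1+c+\alpha z-\frac12(1+c)bz$ and $A_2=-c(1+\alpha z)$. The recursion is stable when the three quantities
\begin{gather*}
1-A_1-A_2=\tfrac12(1+c)z,\qquad 1+A_2=(1-c)(1-\kappa z),\\
1+A_1-A_2=\tfrac12(1+c)\bigl(4-z+\tfrac13\tau(1-\tau)z\bigr)
\end{gather*}
are positive. This holds on the whole BAOAB stability interval $0<\delta<2$.

The stationary variance of $x_n$ is
\[
\frac{(1-c^2)z}{2(1+A_2)(1-A_1-A_2)}=\frac1{1-\kappa z}.
\]
After weighting and displacement it becomes
\[
\frac{(1-\kappa z)^2}{1-2\kappa z}=1+\frac{\kappa^2\delta^4}{1-2\kappa\delta^2},\qquad \kappa^2\le\frac1{144}.
\]
BAOAB has no error for this particular potential. At finite friction we give up that exactness in return for fourth order on general potentials.

\subsection{Hard walls}

Let $\Omega$ be a connected component of $\{x\in\M:\varphi_1(x)\ge0,\dots,\varphi_n(x)\ge0\}$, where the $\varphi_j$ are smooth. Assume that, at each point of $\Omega$, the gradients of those $\varphi_j$ that vanish are linearly independent. This allows corners and does not require convexity. By Sard's theorem it covers hard spheres in a periodic box, for almost every choice of pairwise contact distances below half the box length. The target is $\pi_\Omega\propto\mathbf 1_\Omega e^{-U}{\rm vol}$.

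Squared slack variables are a known way to turn inequalities into equalities; see \cite{LZS14,JMT25} for their use in sampling. We take \emph{two} per wall, as in Archimedes' projection of the sphere onto its axis, because this keeps the lifted potential smooth. Define
\begin{gather*}
\widehat\M=\{(x,z_1,\dots,z_n)\in\Omega\times(\mathbb R^2)^n:\ |z_j|^2=\varphi_j(x)\text{ for all }j\},\\
\Gamma_{ij}=\nabla\varphi_i\cdot\nabla\varphi_j+4\varphi_j\mathbf 1_{i=j},\qquad \widehat U=U+\tfrac12\log\det\Gamma.
\end{gather*}

\begin{corollary}
Apply the method on $\widehat\M$ with potential $\widehat U$, and keep the $x$ component of each sample. Then $\nabla U$ is evaluated at most once per step, and only in $\Omega$. The sampled distribution is within $C\delta^4$ of $\pi_\Omega$ in total variation, uniformly for $\gamma\in[\gamma_0,\infty]$.
\end{corollary}

\begin{proof}
The matrix $\Gamma$ is the Gram matrix of the gradients of the constraints $\varphi_j-|z_j|^2$. It is positive definite by the independence assumption. So $\widehat\M$ is a smooth compact manifold without boundary, and $\widehat U$ is smooth on it. It is connected because it is compact and maps onto $\Omega$ with connected fibres.

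The set $\{z_j=0\}$ is cut out by constraints with the same Gram matrix, so it has codimension two in $\widehat\M$. The boundary of $\Omega$ also has measure zero. Off these sets, write $z_j=\sqrt{\varphi_j}\,(\cos\theta_j,\sin\theta_j)$. The induced metric is that of $\M$ plus
\[
\sum_j\Bigl(\frac{{\rm d}\varphi_j^2}{4\varphi_j}+\varphi_j\,{\rm d}\theta_j^2\Bigr).
\]
By the identity $\det(I+XX^T)=\det(I+X^TX)$, its volume element is $2^{-n}\sqrt{\det\Gamma}\,{\rm vol}({\rm d}x)\,{\rm d}\theta$. The Gibbs measure of $\widehat U$ therefore projects to $\pi_\Omega$. Projection does not increase total variation, so Theorem \ref{main} gives the claim.
\end{proof}

\section{Conclusions}

Fourth order configurational sampling with one force evaluation per step requires neither high friction nor a flat configuration space. The error $O(\delta^2/\gamma+\delta^4)$ of BAOAB can be replaced by a rigorous total variation bound $C\delta^4$, valid from any fixed positive friction up to the Brownian limit. The same bound holds with holonomic constraints and hard walls.

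The result concerns bias, and we report no simulations. The constants depend on $\gamma_0$, on the potential and on the manifold, and hence on the dimension. The logarithm of the weight is extensive, so for very large systems its fluctuations may increase the statistical error. Constraints add projections and walls add the gradient of $\log\det\Gamma$, although neither adds an evaluation of $\nabla U$.

\section*{Appendix: Implementation with Constraints}

Let $\M=\{\zeta(x)=0\}$ lie in a flat space, where the Jacobian $\zeta'$ has full rank. Put $\Gamma=\zeta'\zeta'^T$, and let $\mathsf P_x=I-\zeta'^T\Gamma^{-1}\zeta'$ be the tangent projection. The force $F$ is the projection of the ambient force. For a small tangent vector $\xi$, let $X(x,\xi)$ be the nearby point of $\M$ of the form $x+\xi+\zeta'(x)^T\varsigma$. It is smooth by the implicit function theorem.

\medskip\noindent{\bf Drift.} A force-free RATTLE step of length $\theta$ is
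\[
x'=X(x,\theta p),\qquad p'=\mathsf P_{x'}(x'-x)/\theta.
\]
It is symmetric and of order two \cite[Section VII.1]{HLW06}. For $\sA$, compose three such steps, of lengths $\frac\delta2(\theta_1,1-2\theta_1,\theta_1)$ with $\theta_1=1/(2-2^{1/3})$. The composition is regular and has order four \cite[Section II.4]{HLW06}, so its local error is $O(\delta^5)$.

\medskip\noindent{\bf Kick and output.} Replace $\exp_x\xi$ by $x'=X(x,\xi)$, and replace $T$ by
\[
\tfrac12\mathsf P_{x'}(3I-\mathsf P_x\mathsf P_{x'}).
\]
Both errors are $O(|\xi|^3)=O(\delta^6)$. For the position this is the order of RATTLE.

For the transport, let $Y_1,Y_2$ be parallel fields along $t\mapsto\exp_x(t\xi)$. Their derivatives are normal to $\M$, so
\[
Y_1(0)\cdot Y_2(1)=Y_1(0)\cdot Y_2(0)-\tfrac12\dot Y_1(0)\cdot\dot Y_2(0)+O(|\xi|^3).
\]
Hence, on $T_x\M$ and up to $O(|\xi|^3)$, we have $\mathsf P_{x'}=T(I-\frac12Q)$ and $\mathsf P_x\mathsf P_{x'}=I-Q$, with $Q=O(|\xi|^2)$ symmetric. The terms in $Q$ cancel in the stated combination.

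\medskip\noindent{\bf Curvature term.} By the Gauss equation,
\[
\operatorname{Rm}(F,p)p=\mathsf P_x\sum_j\Bigl((\Gamma^{-1}\zeta''[p,p])_j\,\zeta_j''F-(\Gamma^{-1}\zeta''[F,p])_j\,\zeta_j''p\Bigr).
\]
This uses the matrix $\Gamma$ already needed for the projections. For bond length constraints the Hessians $\zeta_j''$ are constant.

With the safeguard of Section 2.1, these formulas give an admissible implementation.

\end{document}
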